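# Joint Compression, Caching and Routing under Congestion: Size-Independent Bicriteria Guarantees for a Single Sink

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to route, compress and cache data on its way to a single sink, in an arbitrary directed network with link capacities, convex queueing delays and an energy budget. Each item follows one route, which may revisit nodes, and is cached at most once. Li et al. treated trees without congestion, approximated a gain rather than the latency, and left congestion open. We give bicriteria guarantees for the latency itself, and they do not depend on the size of the network. The benchmark is any feasible solution that never shrinks an item below one bit, and the running time is polynomial for each fixed $\gamma\in(0,1]$.

In the cost model of Li et al., we match the benchmark's latency with $1+\gamma$ times the energy budget, using links and caches that are $O(\gamma^{-3})$ times faster and larger. If no item of the benchmark takes more than an $O(\gamma^5)$ share of a link or cache, then an $O(\gamma)$ share of extra bandwidth, storage and energy gives latency within a factor $1+\gamma$. The main tool is a new rounding theorem for single-sink flows with side constraints.

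## 1 Introduction

Sensor fields, edge platforms and content networks carry data from many producers to a gateway that answers requests. Compressing the data inside the network lowers delay but costs energy. Caching it near the gateway lowers delay but costs storage. Both decisions change the traffic on the links, so they interact with routing and congestion.

Li, Zafari, Towsley, Leung and Swami [1] formulated the problem of minimizing latency over compression ratios and cache locations under an energy budget. They work on a tree with constant link latencies and state a $(1-1/e)$ guarantee for the *gain*, that is, the latency saved relative to doing nothing. Such a guarantee allows a $1/e$ share of the original latency to remain even when the optimal latency is zero. They also suggest adding routing for general topologies, and they pose the joint treatment of latency and throughput as an open problem.

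This leads to the question we address: in an arbitrary congested network, how close to the best latency for a given energy can an efficient algorithm get?

Three features make this difficult. A route may cross any number of capacitated links. The load of an item changes along its route. Finally, an item of size $z$ with $R$ requests takes $z$ units of a cache but $Rz$ units of bandwidth after it, so one cache couples flows of very different magnitudes.

Our contributions are as follows. All comparisons are with feasible solutions whose item sizes stay at or above one bit.

- **Constant augmentation.** In the cost model of [1], extended by routing and congestion, we match the benchmark latency with energy $(1+\gamma)W$, where $W$ is the budget. Links and caches are $O(\gamma^{-3})$ times faster and larger (Theorem 3). If compression at the sources costs at most a constant times reception, constant-factor extra energy alone suffices (Corollary 4).
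- **Near-optimality for small items.** If items take at most a $\beta$ share of each link and cache they use, we get latency and energy within $1+\gamma$ using a $\gamma+O(\beta/\gamma^4)$ share of extra capacity (Theorem 2). With a mildly stronger smallness condition, this also holds when the traffic that fills the caches is counted.
- **A rounding theorem.** Suppose every path meets a bounded number of side constraints. Then a fractional single-sink flow with unit demands can be rounded so that each load $x$ becomes at most $(1+\eta)x+O(\eta^{-2})$, however long the paths are (Theorem 5).
- **Limits.** For large items, capacity augmentation below $3/2$ is NP-hard (Theorem 1).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the algorithms and their analysis, and Section 5 concludes.

## 2 Related Work

Ioannidis and Yeh [3] optimize routing and caching jointly on general graphs and obtain a $(1-1/e)$ approximation of the gain. Link capacities are added in [4], where they are imposed in expectation. Neither work has compression. Zafari et al. [2] minimize the energy of compression and caching on trees by branch and bound.

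Without compression and caching, our problem is single-sink unsplittable flow [5]. Dinitz, Garg and Goemans [6] round a fractional flow with additive error equal to the largest demand, and versions with costs appear in [7, 8, 9]. Without link capacities, cache placement resembles generalized assignment [10].

General rounding methods apply to the combination, but their losses grow with the network. The standard analysis of independent rounding [11] loses a factor $O(\log N/\log\log N)$ on $N$ nodes, and it needs $\beta=O(\gamma^2/\log N)$ to lose only $1+\gamma$. The methods of [12, 13] have error proportional to route length. Linhares et al. [14] round a point subject to three matroids with a factor-2 violation. That factor does not approach one as capacities grow, and their costs lie on matroid elements rather than on routes.

The closest work is [1], and ours differs from it in two respects. First, we allow arbitrary topologies and congestion, and we bound latency rather than gain. Second, our guarantees are bicriteria, which Theorem 1 shows is necessary once links have capacities. We use the model of [1] but none of its theorems.

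Several ingredients of our proof are known:

- layered graphs for in-network processing [15];
- geometric demand classes [7];
- cost scaling for constrained paths [16];
- rounding by repeated halving [17];
- the Beck–Fiala argument [12];
- gathering small demands at centers and routing them in bulk [9, 18].

The new step is Lemma 3. It gathers paths at both ends, so that every route consists of at most three shared pieces and each arc lies on few pieces.

## 3 Model

The network is a directed graph $G=(V,E)$ with $N=|V|$ nodes and a sink $s$. Item $k\in\mathcal K$ originates at node $o_k$ with $y_k\ge1$ bits. It is requested $R_k\ge 1$ times at $s$ during a period of length $T$. All data are nonnegative rationals.

| Notation | Meaning |
|---|---|
| $S_v$ | cache capacity of node $v$ |
| $\mu_e>0$ | capacity of link $e$ |
| $F_e$ | total load on link $e$ |
| $D_e,\ \ell_e$ | total and per-bit delay of link $e$ |
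| $\varepsilon_{vR},\varepsilon_{vT},\varepsilon_{vC}$ | per-bit reception, transmission and compression costs |
| $w_{ca}$ | caching power per bit |
| $W>0$ | energy budget |

### 3.1 Compression and Caching Costs

A *plan* for item $k$ follows a walk from $o_k$ to $s$. At each visit to a node $v$, the following operations take place in order.

1. The item is **processed**: its size is multiplied by a chosen ratio $\delta\in(0,1]$.
2. The item may be **stored** at $v$. This happens at most once in the plan.
3. The item is **sent** over the next link, unless the walk has ended.

An operation is *early* if a store operation comes after it, and *late* otherwise. A *solution* has one plan per item.

As in [1], processing costs
$$f_v(\delta)=\varepsilon_{vR}+\varepsilon_{vT}\delta+\varepsilon_{vC}(1/\delta-1)$$
per input bit. For an item whose size is $z$ when the operation starts, we consider two accountings.

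| Operation | Accounting A | Accounting B |
|---|---|---|
| late process | energy $R_kzf_v(\delta)$ | same |
| late send | load $R_kz$ | same |
| store | storage $z$, energy $z(w_{ca}T+(R_k-1)\varepsilon_{vT})$ | same |
| early process | energy $R_kzf_v(\delta)$ | energy $zf_v(\delta)$ |
| early send | load $0$ | load $z$ |

Accounting A is that of [1], with retransmissions charged at the caching node's rate. Accounting B uses the exact energy of [2] and also counts the traffic that fills the cache.

### 3.2 Latency Performance

A link with load $F\in[0,\mu_e]$ causes total delay $D_e(F)$. We assume that $D_e$ is convex and nonnegative, has $D_e(0)=0$, and can be evaluated in polynomial time.

The per-bit delay is $\ell_e(F)=D_e(F)/F$, with $\ell_e(0)$ defined as the limit. By convexity, $D_e$ and $\ell_e$ are nondecreasing, and
$$D_e(a)+D_e(b)\le D_e(a+b),\qquad D_e(F/c)\le D_e(F)/c\quad(c\ge1).\tag{1}$$
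Examples are a constant $\ell_e$, and the M/M/1 delay $\ell_e(F)=1/(\nu_e-F)$ with service rate $\nu_e>\mu_e$.

### 3.3 Optimization

The problem is
$$\min\ \sum_{e\in E}D_e(F_e)\quad\text{s.t.}\quad \text{energy}\le W,\quad \text{storage at }v\le S_v\ \ \forall v,\quad F_e\le\mu_e\ \ \forall e.\tag{2}$$
The problem of [1] is the case of Accounting A on a tree, with constant $\ell_e$ and nonbinding $\mu_e$.

Let $g(R)=(1+\lfloor\log_2R\rfloor)^2$.

**Definition 1.** A feasible solution of (2) is *$\beta$-granular* if

- all item sizes are at least 1;
- every store operation at $v$ has $z\le\beta S_v$;
- every late send over $e$ has $R_kz\le\beta\mu_e$;
- under Accounting B, every early send over $e$ has $g(R_k)z\le\beta\mu_e$.

Under Accounting A, every feasible solution with sizes at least 1 is 1-granular.

### 3.4 Complexity Analysis

**Theorem 1.** *Fix a rational $\alpha\in[1,3/2)$. Under either accounting, given an instance that has a 1-granular solution, it is NP-hard to find a solution with energy at most $2W$, storage at most $\alpha S_v$ and loads at most $\alpha\mu_e$.*

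*Proof.* Consider jobs of sizes 1 and 2, each with a set of allowed machines. Deciding whether makespan 2 is achievable is NP-hard [19].

Give each job a source node holding an item of that size with $R_k=1$. Link the source to its allowed machines, and link every machine to $s$. Set $\mu_e=2$, $S_v=0$, $\varepsilon_{vR}=\varepsilon_{vT}=0$, $\varepsilon_{vC}=1$ and $W=(3-2\alpha)/4$.

A schedule of makespan 2 gives a 1-granular solution. Conversely, shrinking an item from $z$ to $z'$ costs at least $z-z'$. So in a solution with the stated bounds, the original sizes routed through any machine sum to at most $2\alpha+2W<3$. This gives a schedule of makespan at most 2. ∎

### 3.5 Discussion of Assumptions

First, the number of sinks must be limited. With one sink per item, unit sizes and a tiny budget, the parameters above encode directed congestion minimization. That problem is $\Omega(\log N/\log\log N)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$ [20]. Remark 1 covers a bounded number of sinks.

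Second, the one-bit floor restricts only the benchmark. Our output, like the solutions of [1], may use any ratios in $(0,1]$. The running time depends on item sizes only through their encoding length, so the unit can be made exponentially small.

Third, routes are walks, so an item may detour to a compressor or a cache. In an acyclic network they are paths.

## 4 Approximation Algorithm

Below, $C$ and the constants hidden in $O(\cdot)$ are absolute. All algorithms are deterministic and run in polynomial time for each fixed $\gamma\in(0,1]$.

**Theorem 2.** *Consider either accounting. Let $\beta>0$ be given, and put $\alpha=1+\gamma+C\beta/\gamma^4$. If a $\beta$-granular solution of latency $L^*$ exists, we can compute a solution with energy at most $(1+\gamma)W$, storage at most $\alpha S_v$, loads $F_e\le\alpha\mu_e$, and*
$$\sum_eF_e\,\ell_e\big((F_e-(\alpha-1)\mu_e)^+\big)\le(1+\gamma)L^*.\tag{3}$$

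The left side of (3) is the latency after each link receives $(\alpha-1)\mu_e$ extra bandwidth. For constant $\ell_e$ it is the ordinary latency. For M/M/1 links it is at least the latency at service rates $\nu_e+(\alpha-1)\mu_e$. When $\beta\le\gamma^5/C$, we have $\alpha\le1+2\gamma$.

**Theorem 3.** *Consider Accounting A and put $\alpha=C/\gamma^3$. If a feasible solution with sizes at least 1 and latency $L^*$ exists, we can compute a solution with energy at most $(1+\gamma)W$, storage at most $\alpha S_v$, loads $F_e\le\alpha\mu_e$, and $\sum_eD_e(F_e/\alpha)\le L^*$.*

Here $D_e(F/\alpha)$ is the total delay on a link that runs $\alpha$ times faster.

**Corollary 4.** *In the setting of Theorem 3, suppose that $\varepsilon_{vC}\le\kappa\,\varepsilon_{vR}$ at every source node. Then we can compute a solution that obeys all original link and cache capacities, has latency at most $L^*$, and uses energy $O(1+\kappa)W$.*

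### 4.1 Properties of the Problem Formulation

Let $1/\eta$ be a positive integer, chosen later as a large constant multiple of $\lceil1/\gamma\rceil$. Put $\rho=1+\eta$, and call $1,\rho,\rho^2,\dots$ *levels*. Let $\hat y_k$ and $\hat R_k$ be $y_k$ and $R_k$ rounded up to levels.

We build a *state graph* $H$ of polynomial size. An *early label* is a pair of levels $(z,r)$ with $z\le\max_k\hat y_k$ and $r\le\max_k\hat R_k$. It records size and popularity. A *late label* is a level $q\le\max_k\hat y_k\cdot\max_k\hat R_k$. It records only their product, which is all that late costs depend on.

For every node of $G$ and every label, $H$ has an arrival state and a departure state. It also has a start state for each item and a terminal $t$. Its arcs are as follows.

- *Start arcs* lead from the start state of $k$ to the arrival states at $o_k$ labelled $(\hat y_k,\hat R_k)$ and $\hat R_k\hat y_k$.
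- *Process arcs* lead from arrival to departure at the same node. They take $(z,r)$ to $(z',r)$ with $z'\le z$, or $q$ to $q'\le q$.
- *Store arcs* lead from the departure state $(z,r)$ at $v$ to the departure state $rz$ at $v$.
- *Send arcs* of a link $(u,v)$ lead from departure at $u$ to arrival at $v$ with the same label.
- *Finish arcs* lead from the late departure states at $s$ to $t$.

Each arc has a *nominal* energy, load and storage, read from Section 3.1 with $r$ in place of $R_k$ and $q$ in place of $R_kz$. Start and finish arcs cost nothing.

We then delete

- store arcs at $v$ with $z>\rho^3\beta S_v$;
- send arcs of $e$ with nominal load above $\rho^3\beta\mu_e$;
- under Accounting B, early send arcs of $e$ with $g(r)z>4\rho^3\beta\mu_e$.

**Lemma 1.**

*(a) Every path in $H$ from the start state of $k$ to $t$ yields a plan for $k$ whose energy, loads and storage are at most the nominal ones.*

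*(b) The plan of $k$ in a $\beta$-granular solution yields such a path $P_k^*$ with at most $\rho^5$ times its energy. The send and store arcs of $P_k^*$ correspond to distinct operations of the plan on the same links and nodes. Each has at most $\rho^3$ times the load or storage of its operation.*

*(c) The nominal loads of all send arcs of $e$ sum to $O(\beta\mu_e/\eta^2)$. The levels $z$ that occur in store arcs at $v$ sum to $O(\beta S_v/\eta)$.*

*Proof.* (a) Follow the path and apply the ratios $z'/z$ or $q'/q$ of its process arcs. Since $y_k\le\hat y_k$ and $R_k\le\hat R_k$, no cost exceeds its nominal value.

(b) We change the plan in three steps.

*Step 1.* Multiply all sizes by $\hat y_k/y_k$. Every cost grows by a factor at most $\rho$.

*Step 2.* Replace $R_k$ by $\hat R_k$. Loads and processing energy grow by a factor at most $\rho$. Store energy grows by at most $\eta R_k\varepsilon_{vT}z$. This is at most $\eta$ times the combined energy of the store operation and the preceding process operation. So total energy grows by a factor at most $1+2\eta\le\rho^2$.

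*Step 3.* Draw one uniform $U\in[0,1)$. Replace each size $z\in[\rho^j,\rho^{j+1})$ by
$$\tilde z=\begin{cases}\rho^{j+1}&\text{if }U<(z-\rho^j)/(\rho^{j+1}-\rho^j),\\ \rho^j&\text{otherwise.}\end{cases}$$
This map is nondecreasing, fixes levels, and satisfies $\mathbb E\tilde z=z$ and $z/\rho\le\tilde z\le\rho z$. We have
$$zf_v(z'/z)=\varepsilon_{vR}z+\varepsilon_{vT}z'+\varepsilon_{vC}\frac z{z'}(z-z').$$
The linear terms and the store energy keep their expectations. For the last term, $\tilde z\ge\tilde z'$ gives
$$\mathbb E\Big[\frac{\tilde z}{\tilde z'}(\tilde z-\tilde z')\Big]\le\rho^2\frac z{z'}\,\mathbb E[\tilde z-\tilde z']=\rho^2\frac z{z'}(z-z').$$
Fix a value of $U$ for which the energy grows by a factor at most $\rho^2$.

Overall, energy has grown by a factor at most $\rho^5$, and each load and storage amount by a factor at most $\rho^3$. Granularity and $g(\hat R_k)\le4g(R_k)$ show that no deleted arc is needed. So we have a walk in $H$, and removing its cycles gives $P_k^*$.

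(c) The levels up to any bound $m$ sum to at most $2m/\eta$. This handles late send arcs and store arcs. Under Accounting B, the early send arcs with a given $r$ contribute $O(\beta\mu_e/(\eta g(r)))$. Since $\rho^{1/\eta}\ge2$, each interval $[2^n,2^{n+1})$ contains at most $1/\eta$ levels. Hence $\sum_r1/g(r)\le2/\eta$, and the bound follows. ∎

### 4.2 Convex Relaxation

Let $\bar D_e$ interpolate $D_e$ linearly at $0$ and at $\mu_e,\mu_e/\rho,\mu_e/\rho^2,\dots$, down to the first of these points that is at most 1. Then $\bar D_e$ is convex and nondecreasing, and $\bar D_e\ge D_e$. For $1\le F\le\mu_e$, the interval $[F/\rho,F]$ contains an interpolation point. Therefore
$$\bar D_e(F/\rho)\le D_e(F)\qquad\text{if }F=0\text{ or }1\le F\le\mu_e.\tag{4}$$

Put $W'=\rho^5W$ and $\theta=\eta^2W'$. A *guess* names at most $\eta^{-2}$ *heavy* items. It gives each of them an allowance $w_k\le W'$ that is a positive multiple of $\eta\theta$. Every other item has $w_k=\theta$. For fixed $\eta$ there are polynomially many guesses.

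For item $k$, round each arc energy down to a multiple of $\eta w_k/|V(H)|$. A walk from the start state of $k$ to $t$ is *admissible* if its rounded energy is at most $w_k$. An admissible path has nominal energy at most $\rho w_k$.

For a given guess, we choose a distribution over admissible walks for every item. Let $X_e$, $Y_v$ and $E_k$ be the expected nominal load on $e$, storage at $v$ and energy of item $k$. The relaxation is
$$\begin{aligned}\min\ &\sum_e\bar D_e(X_e/\rho^4)\\ \text{s.t. }&X_e\le\rho^3\mu_e\ \ \forall e,\qquad Y_v\le\rho^3S_v\ \ \forall v,\\ &\sum_{k\text{ heavy}}w_k+\sum_{k\text{ not heavy}}E_k\le\rho W'.\end{aligned}\tag{5}$$

**Lemma 2.** *Program (5) can be solved in polynomial time, with each distribution supported on polynomially many paths. If a $\beta$-granular solution of latency $L^*$ exists, then for some guess the paths $P_k^*$ are feasible for (5) and have value at most $L^*$.*

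*Proof.* Give each item a copy of $H$ with a counter for rounded energy. The counter takes at most $1+|V(H)|/\eta$ values. Using a unit flow in each copy makes (5) a linear program of polynomial size. Decompose the flows and remove cycles from the resulting walks. This increases no quantity in (5).

Now declare $k$ heavy if $P_k^*$ has energy above $\theta$, and round that energy up to obtain $w_k$. By Lemma 1(b), the paths have total energy at most $W'$, so at most $\eta^{-2}$ items are heavy. Each heavy allowance is at most $\rho$ times the path's energy. Together with Lemma 1(b), this gives all constraints of (5).

The benchmark load $F_e^*$ is either 0 or at least 1, and $X_e\le\rho^3F_e^*$. So (4) bounds the objective by $L^*$. ∎

### 4.3 Rounding

This subsection concerns an arbitrary digraph with a terminal $t$ that has no outgoing arcs. Some arcs are *marked*, and the marked arcs are partitioned into *groups*. A *constraint set* is either a group or a single unmarked arc.

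Each item has a start node, and $b_u$ items start at $u$. An *$m$-flow* is a nonnegative arc vector with net outflow $mb_u$ at every $u\ne t$. For a vector $\varphi$ and an arc set $A$, write $\varphi(A)=\sum_{a\in A}\varphi_a$.

**Theorem 5.** *Fix $h\ge1$, and suppose that no path contains more than $h$ marked arcs. Let $c^1,c^2$ be nonnegative arc costs. Suppose that each item $k$ is given a path $Q_k$ to $t$ with $c^i(Q_k)\le\theta_i$ for $i=1,2$. Given a 1-flow $\xi$ and $\eta\in(0,1]$, we can compute in polynomial time an integral 1-flow $\varphi$ such that*
$$\varphi(A)\le(1+\eta)\,\xi(A)+O(h^4/\eta^2)\quad\text{for every constraint set }A,$$
$$c^i(\varphi)\le(1+\eta)\,c^i(\xi)+18\theta_i\quad\text{for }i=1,2.$$

We first replace long paths by routes made of few shared pieces.

**Lemma 3.** *Let $P_1,\dots,P_n$ be paths, possibly without arcs, in an acyclic digraph. Let $n_a$ of them contain arc $a$, and let $p\ge1$ be an integer. In polynomial time we can construct a family of paths, called pipes, and for each $i$ a random route. The route is a concatenation of at most three pipes and has an exit index $j$. It leads from the start of $P_i$ to the end of $P_j$. Moreover:*

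1. *for each $j$, the expected number of routes with exit $j$ is at most $1+1/p$;*
2. *arc $a$ lies on at most $3n_a/p+5p^2$ pipes, and on none if $n_a=0$;*
3. *the expected number of routes through $a$ is at most $(1+1/p)n_a+p$;*
4. *for each of $c^1,c^2$, the expected total cost of the routes is at most $1+1/p$ times that of $P_1,\dots,P_n$.*

*Proof.* **Backward pass.** Visit the nodes in reverse topological order. At node $u$, as long as at least $p^2$ uncut paths contain $u$, select $p^2$ of them and cut them at $u$. They form a *hub* located at $u$. Each is split into a *head*, ending at $u$, and a *tail*, starting at $u$. A path that is never cut counts entirely as a tail.

A tail containing arc $(u,v)$ belongs to a path that contains $v$ and was still uncut after $v$ was visited. Hence fewer than $p^2$ tails contain any arc.

**Forward pass.** Now consider only the heads, and visit the nodes in topological order. At $u$, as long as at least $p$ heads not yet cut in this pass contain $u$, select $p$ of them and cut them at $u$. They form a *depot* located at $u$. Each is split into a *stub*, ending at the depot, and a *middle*, leading to its hub. A head that is never cut counts entirely as a stub.

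A stub containing $(u,v)$ belongs to a head that was still uncut after $u$ was visited. Hence fewer than $p$ stubs contain any arc.

**Trunks.** Add a source node for each depot, with an arc to its location. Add a common sink, with one arc entering it from the location of each hub. Sending $1/p$ along every middle gives a flow with unit supply at each depot.

By flow integrality, this flow is a convex combination of integral flows in which every arc value is rounded up or down. Such a combination can be computed in polynomial time. By Carathéodory's theorem in the plane, a convex combination of at most three of these flows has the same two costs. Decompose each of the three into paths, one from each depot to some hub. Call these paths *trunks*.

**Routes.** The pipes are the stubs, trunks and tails. A path that belongs to no hub is its own route, with its own index as exit.

Every other route begins with its stub. If that stub belongs to a depot, the route takes one of the depot's trunks, chosen with the coefficients of the convex combination. Otherwise it is already at its own hub. From the hub it has reached, it takes one of the $p^2$ tails uniformly at random. The index of that tail is its exit.

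**Verification.** Suppose that $m$ heads of a hub were cut in the forward pass. The expected number of routes reaching the hub is at most
$$(p^2-m)+p\lceil m/p\rceil\le p^2+p.$$
Each tail is therefore used at most $1+1/p$ times in expectation, which proves item 1.

Let $m_a\le n_a$ middles contain arc $a$. Then at most $3\lceil m_a/p\rceil$ trunks contain $a$. Adding the stubs and tails proves item 2.

Each stub is used once, and the expected use of $a$ by trunks is at most $p\lceil m_a/p\rceil\le m_a+p$. With item 1, this proves item 3.

The expected total cost of the trunks equals the total cost of the middles. With item 1, this proves item 4. ∎

**Lemma 4.** *In the setting of Theorem 5, let $\varphi$ be an integral $2m$-flow and let $p\ge2h$ be an integer. In time polynomial in the input, $m$ and $p$, we can compute an integral $m$-flow $\varphi'$ with*
$$\varphi'(A)\le\Big(1+\frac{200h}p\Big)\frac{\varphi(A)}2+300h^2p^2,\qquad c^i(\varphi')\le\Big(1+\frac{200h}p\Big)\frac{c^i(\varphi)}2+4\theta_i$$
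*for every constraint set $A$ and for $i=1,2$.*

*Proof.* Cancel the directed cycles of $\varphi$, which increases no load or cost. The support is now acyclic. Decompose the flow into paths $P_1,\dots,P_n$, and pair up paths with the same start. We will select one new path for each pair.

**Step 1: a fractional choice.** Deleting the marked arcs splits each path into segments numbered $0,\dots,h$. If there are fewer segments, pad with the trivial path at $t$. For each $l$, apply Lemma 3 to the segments numbered $l$, which we call layer $l$.

A *compound route* for $P_i$ starts with the random route of index $i$ in layer 0. On exit $j$, it crosses the next marked arc of $P_j$, if there is one. It then takes an independent random route of index $j$ in the next layer, and so on. It ends at $t$.

Give each $P_i$ weight $1/2$. Every pair then has a probability distribution over compound routes, with support of polynomial size since $h$ is fixed.

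By item 1 of Lemma 3 and induction, the total weight entering layer $l$ at any index is at most $\frac12(1+1/p)^l$. Put
$$\sigma=(1+1/p)^{h+1}\le1+4h/p\le3.$$
Then:

- a group $A$ has expected load at most $\sigma\varphi(A)/2$;
- an unmarked arc $a$ has expected load at most $\sigma\varphi_a/2+3hp$, by item 3;
- the expected costs are at most $\sigma c^i(\varphi)/2$, by item 4.

By item 2, an unmarked arc $a$ lies on at most $3\varphi_a/p+10hp^2$ pipes over all layers.

**Step 2: an integral choice.** Take one variable for each pair and each of its compound routes, initially equal to the route's probability. Take one row for each pipe and each group, counting how often it is used. A compound route has at most $3(h+1)$ pipes and $h$ marked arcs, so every column sums to at most $7h$.

Let $n_f$ be the current number of fractional variables. Call a row *active* if its coefficients on these variables sum to more than $28h$. At most $n_f/4$ rows are active, and at most $n_f/2$ pairs have fractional variables.

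If $n_f>8$, then $n_f/4+n_f/2+2<n_f$. So some nonzero change of the fractional variables preserves the active rows, the sum within each pair, and both costs. Move in that direction until a variable reaches 0 or 1, and repeat.

A row does not change while it is active. Once inactive, it stays inactive and can grow by at most $28h$ in total.

At the end $n_f\le8$, so at most four pairs are undecided. Discard their variables and give each of them a path $Q_k$ with the right start. Every other pair takes its selected route. Let $\varphi'$ be the sum of these paths.

**Step 3: the bounds.** The costs are at most $\sigma c^i(\varphi)/2+4\theta_i$. A group has load at most $\sigma\varphi(A)/2+32h$. For an unmarked arc, summing over the pipes that contain it gives
$$\varphi'_a\le\frac{\sigma\varphi_a}2+3hp+28h\Big(\frac{3\varphi_a}p+10hp^2\Big)+4\le\Big(1+\frac{172h}p\Big)\frac{\varphi_a}2+287h^2p^2.$$
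All claimed bounds follow. ∎

*Proof of Theorem 5.* Cancel the cycles of $\xi$ and decompose it into $n_0$ weighted paths, where $n_0$ is polynomial. Choose $J$ with $n_0\le2^J<2n_0$.

Take $\lfloor2^Jw\rfloor$ copies of each path of weight $w$. Make up the missing supply, at most $n_0$ units, with paths $Q_k$. This gives an integral $2^J$-flow, which we write as $2^J\xi^J$. It satisfies
$$\xi^J(A)\le\xi(A)+h,\qquad c^i(\xi^J)\le c^i(\xi)+\theta_i.$$

For $j=J,\dots,1$, apply Lemma 4 to $2^j\xi^j$ with $p_j=\lceil1600h\,2^{j/3}/\eta\rceil$, and write the result as $2^{j-1}\xi^{j-1}$. Then
$$\xi^{j-1}(A)\le\Big(1+\frac{200h}{p_j}\Big)\xi^j(A)+\frac{600h^2p_j^2}{2^j},\qquad c^i(\xi^{j-1})\le\Big(1+\frac{200h}{p_j}\Big)c^i(\xi^j)+\frac{8\theta_i}{2^j}.$$

Since $\sum_{j\ge1}2^{-j/3}<4$, the multiplicative factors have product at most $e^{\eta/2}\le1+\eta$. The additive load terms are $O(h^4\eta^{-2}2^{-j/3})$, so they sum to $O(h^4/\eta^2)$. The additive cost terms contribute at most $(1+\eta)(1+8)\theta_i\le18\theta_i$. Thus $\varphi=\xi^0$ is the required flow. ∎

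### 4.4 Efficient Algorithms

We return to the state graph $H$. Mark its store arcs, and put two of them in the same group if they have the same node $v$ and the same size $z$. No arc leads from a late state to an early one, so we may take $h=1$.

**Lemma 5.** *Take a feasible solution of (5) in the form given by Lemma 2, and a nonnegative arc cost $c$ with expected total $\bar c$. In polynomial time we can select one path per item so that*

- *the nominal energy is at most $(1+O(\eta))W$;*
- *the total $c$-cost is at most $(1+19\eta)\bar c$;*
- *each send arc and each group is used at most $\rho$ times its expected use, plus $O(\eta^{-2})$.*

*Proof.* Let $Q_k$ be a path of least $c$-cost in the support of item $k$. Its $c$-cost is at most the item's expected $c$-cost, and its energy is at most $\rho w_k$.

Assign $Q_k$ directly to each heavy item, and to each of the at most $1/\eta$ items whose expected $c$-cost exceeds $\eta\bar c$. This adds at most $2\eta^{-2}$ uses to any arc or group.

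Apply Theorem 5 to the remaining items, with $c^1=c$ and $c^2$ equal to nominal energy. We may take $\theta_1=\eta\bar c$ and $\theta_2=\rho\theta$. Decompose the resulting flow into one path per item.

The bounds on use and on $c$-cost follow. The energy is at most
$$\rho\sum_{k\text{ heavy}}w_k+\rho\sum_{k\text{ not heavy}}E_k+\frac{\rho\theta}\eta+18\rho\theta\le(\rho^2+19\rho\eta)W'=(1+O(\eta))W.\qquad∎$$

> **Algorithm 1.**
>
> **Step 1.** Build $H$. Solve (5) for every guess, and keep a feasible solution of least value.
>
> **Step 2.** Put $x_e=X_e/\rho^4$ and $\lambda_e=\bar D_e(x_e)/x_e$. If $x_e=0$, let $\lambda_e$ be the initial slope of $\bar D_e$.
>
> **Step 3.** Let each send arc of $e$ cost $\lambda_e$ times its nominal load, and let all other arcs cost zero. Apply Lemma 5.
>
> **Step 4.** Convert the selected paths into plans by Lemma 1(a).

*Proof of Theorem 2.* Run Algorithm 1. By Lemmas 1(a) and 5, the energy is at most $(1+O(\eta))W$.

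Multiply the bound on each group at $v$ by its size $z$, and sum using Lemma 1(c). The storage at $v$ is at most $\rho^4S_v+O(\beta/\eta^3)S_v$.

Sum over the send arcs of $e$ in the same way. Since $x_e\le\mu_e$, we get
$$F_e\le\rho^5x_e+O(\beta/\eta^4)\mu_e\le x_e+O(\eta+\beta/\eta^4)\mu_e.$$

Choose $1/\eta$ to be a sufficiently large constant multiple of $\lceil1/\gamma\rceil$, and then choose $C$ large. The energy and storage bounds hold, and
$$F_e\le x_e+(\alpha-1)\mu_e\le\alpha\mu_e.$$

It follows that $\ell_e((F_e-(\alpha-1)\mu_e)^+)\le\ell_e(x_e)\le\lambda_e$. By Lemmas 5 and 2, the left side of (3) is at most
$$\sum_e\lambda_eF_e\le(1+19\eta)\sum_e\lambda_eX_e=(1+19\eta)\rho^4\sum_e\bar D_e(x_e)\le(1+\gamma)L^*.\qquad∎$$

*Proof of Theorem 3.* The benchmark is 1-granular, so build $H$ with $\beta=1$ and choose $\eta$ as above.

Give a send arc of $e$ with nominal load $q$ the cost $D_e(q/\rho^3)$. This is defined because $q\le\rho^3\mu_e$. Give all other arcs cost zero, and call this cost $c$. Add its expected total to the objective of (5).

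By Lemma 1(b) and the first inequality in (1), the paths $P_k^*$ have total $c$-cost at most $L^*$. So for the best guess, the modified program has value at most $2L^*$.

Apply Lemma 5 with this $c$, and convert the paths into plans. As before, the energy is at most $(1+\gamma)W$, and the storage at $v$ is $O(\eta^{-3})S_v$.

Let $m_e$ be the largest nominal load of a send arc of $e$ that is actually used, or 0 if there is none. Put $x_e=X_e/\rho^4$ and $M_e=\max\{x_e,m_e/\rho^3\}\le\mu_e$.

Under Accounting A, the send arcs of $e$ with positive load have distinct levels. The used ones therefore have loads summing to at most $2m_e/\eta$. Summing the bounds of Lemma 5 over these arcs only gives
$$F_e\le\rho^5x_e+O(\eta^{-3})m_e\le C'\eta^{-3}M_e$$
for an absolute constant $C'$.

Also, $\sum_eD_e(M_e)$ is at most $\sum_e\bar D_e(x_e)$ plus the $c$-cost of the selected paths. Since $1+19\eta\le20$, this is at most $40L^*$.

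Choose $C$ so that $\alpha\ge40C'\eta^{-3}$ and the storage bound holds. Then $F_e/\alpha\le M_e/40\le\mu_e$, and the second inequality in (1) gives
$$\sum_eD_e(F_e/\alpha)\le\frac1{40}\sum_eD_e(M_e)\le L^*.\qquad∎$$

*Proof of Corollary 4.* Apply Theorem 3 with $\gamma=1$, so that $\alpha$ is an absolute constant. In every plan, replace the first ratio $\delta$ by $\delta/\alpha$.

All loads and storage amounts are divided by $\alpha$. So the original capacities hold, and the latency is at most $L^*$.

Only the first operation of each plan can use more energy than before. At a source $v$,
$$f_v(\delta/\alpha)\le\alpha f_v(\delta)+\alpha\varepsilon_{vC}\le\alpha(1+\kappa)f_v(\delta).$$
The total energy is therefore at most $2\alpha(1+\kappa)W$. ∎

**Remark 1.** Suppose that each item is requested at one of $d$ sinks. Use one copy of $H$ per sink, with a common terminal. The sums in Lemma 1(c) grow by a factor at most $d$, and the rest of the proof is unchanged. Theorem 2 then holds with $\alpha=1+\gamma+Cd\beta/\gamma^4$.

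## 5 Conclusion

We studied joint routing, compression and caching toward one sink, in general networks with congestion and an energy budget. We obtained bicriteria guarantees for latency, against benchmarks with a one-bit size floor, whose losses do not grow with the network. These losses tend to zero when items are small relative to the links and caches they use.

Our constants are large and have not been optimized, and we report no experiments. The best augmentation factor for large items remains open, as does the best dependence on $\beta$. We also leave open whether the factor $g(R_k)$ in Accounting B can be removed.
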